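\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xb}{\overline{x}}
\newcommand{\xh}{\widehat{x}}
\newcommand{\cO}{\mathcal{O}}

\title{Accelerating Proximal Splitting Without Convexity:\\ The Quasar-convex Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine, up to logarithmic factors, the complexity of minimizing a $\kappa$-quasar-convex sum $f+g$, where $f$ is smooth and $g$ is an arbitrary lower semicontinuous function given by its proximity operator. No convexity, weak convexity or continuity of $g$ is assumed. We prove: (i) $\widetilde{\cO}(\kappa^{-1}\varepsilon^{-1/2})$ proximal-gradient steps suffice, which is optimal even for $g=0$, and strong quasar-convexity gives an accelerated linear rate; (ii) any two-sided model of order $q>1$, convex or not, yields the complexity $\widetilde{\cO}(\varepsilon^{-2/(3q-2)})$ known from convex optimization; (iii) the subproblems must be solved globally. If proximal subproblems with bounded step sizes are solved only to local optimality, then no deterministic method improves on the $\cO(\varepsilon^{-1})$ complexity of the proximal point algorithm by more than a logarithm. The upper bounds rest on a new search, which halves the step size using the semigroup property of Moreau envelopes.
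\end{abstract}

\section{Introduction}

Let $f:\R^n\to\R$ have an $L_f$-Lipschitz gradient and let $g:\R^n\to\R\cup\{+\infty\}$ be proper and lower semicontinuous (lsc). We consider the problem
\begin{equation}\label{main:p}
 \min_{x\in\R^n}\ h(x):=f(x)+g(x),
\end{equation}
and methods whose basic operation is the {\it proximal-gradient step}
\begin{equation}\label{pg}
 y\in{\rm Prox}_{\beta g}(z-\beta\nabla f(z)),\qquad
 {\rm Prox}_{\beta g}(z):={\rm argmin}_{x}\Big(g(x)+\frac{1}{2\beta}\|x-z\|^2\Big).
\end{equation}
For $f=0$, iterating \eqref{pg} gives the {\it Proximal Point Algorithm} (PPA). If $f$ and $g$ are convex, plain iteration reaches accuracy $\varepsilon$ in $\cO(\varepsilon^{-1})$ steps, and a better choice of the points $z$ reduces this to $\cO(\varepsilon^{-1/2})$ \cite{BT,Gu,Nes}.

De Brito, Lara and Liu \cite{BLL} showed that the $\cO(\varepsilon^{-1})$ bound for PPA holds for every lsc quasar-convex function, and they proposed splitting and high-order methods as the next subjects of study. Their work suggests two questions. The first is whether the {\it optimal} convex complexity survives in the same generality, when only the step \eqref{pg} is available. The second comes from a difference between their theory, which uses global minimizers of the subproblems, and their implementation, which solves a stationarity condition. For convex functions the two coincide. Does the difference affect the complexity for quasar-convex functions?

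Acceleration is known for differentiable quasar-convex functions \cite{GGK,HSS,LLK,WW}. In particular, Hinder, Sidford and Sohoni \cite{HSS} obtained nearly matching upper and lower bounds. Mart\'inez-Rubio \cite{MR} extended their upper bound to convex constraints, and this is the closest result to ours. A convex term $g$ is treated in \cite{HADR} for $\kappa=1$, under a curvature condition. In all these works the nonsmooth part of the objective, if present, is convex. For nonconvex nonsmooth terms, \cite{ABKLY,KL} analyze unaccelerated proximal point methods for the whole objective. The proximal-gradient method of \cite{BLY1} assumes quasar-convexity of $g$ rather than of the sum, and in general it locates a minimizer only up to a fixed radius.

A nonconvex $g$ presents a specific obstacle. The method of \cite{MR} performs a line search on the Moreau envelope of $h$. That envelope can be computed accurately because the proximal subproblems of $h$ are strongly convex for small steps. For a general $g$, they may be nonconvex for every step size. The step \eqref{pg} still provides a subgradient of $h$ and an approximate value of the envelope, but this subgradient is not the derivative of this value, as the line search requires.

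\medskip

{\bf Our Contribution}: We answer both questions. Let $R$ bound the distance from the starting point to the minimizer. First, if the sum $h$ is $\kappa$-quasar-convex and $Q:=L_fR^2/\varepsilon\geq1/\kappa$, we solve \eqref{main:p} deterministically with
\[
 \cO\big(\kappa^{-1}\sqrt{Q\log(2Q)}\,\big)
\]
steps \eqref{pg} and evaluations of $h$ (Corollary \ref{coro:split}). The lower bound for $g=0$ is $\Omega(\kappa^{-1}\sqrt Q)$. Second, we obtain an accelerated linear rate for strongly quasar-convex sums. Third, we show that the first result is a case of a general theorem on models of any order $q>1$ (Theorem \ref{thm:comp}). This theorem also covers prox-linear steps with a nonconvex outer function, and cubic Newton and tensor steps with a nonconvex regularizer. Fourth, we prove that acceleration is lost when the subproblems are solved only locally, even if each answer is an exact strict local minimizer that is as good as every point seen before (Theorem \ref{thm:local}). Thus, for star-convex functions and bounded step sizes, the best deterministic error after $N$ proximal steps is $\widetilde\Theta(N^{-2})$ with global solutions and $\widetilde\Theta(N^{-1})$ with local ones.

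The main new tool is Lemma \ref{lem:half}. For suitable parameters, one global step does at least as well as two consecutive steps of half the size. Hence, when a long step fails to decrease $h$, one of its halves fails too. Logarithmically many halvings carry the failure to a scale where the model error is negligible, and there the failure yields a useful cutting plane.

Section \ref{sec:02} fixes the notation. Section \ref{sec:03} introduces global proximal steps and the halving procedure. Section \ref{sec:04} presents the accelerated algorithms and their analysis. Section \ref{sec:05} contains the lower bounds, and Section \ref{sec:06} the conclusions.

\section{Preliminaries and Basic Definitions}\label{sec:02}

We use the Euclidean inner product and norm on $\R^n$, and $P_{\mathbb B}$ is the projection onto the closed unit ball. The symbol $\log$ means $\log_2$, and a tilde over $\cO$ or $\Theta$ hides logarithmic factors.

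The following notion goes back to \cite{HMR,HSS}. We use the nonsmooth form of \cite[Definition 1]{BLL}, with any constraint absorbed into $h$.

\begin{definition}
Let $\kappa\in\,]0,1]$ and $\gamma\geq0$. A proper function $h:\R^n\to\R\cup\{+\infty\}$ is $(\kappa,\gamma)$-strongly quasar-convex with respect to $\xb\in{\rm argmin}\,h$ if
\begin{equation}\label{quasar}
 h(x+\lambda(\xb-x))\leq h(x)-\kappa\lambda\big(h(x)-h(\xb)\big)
 -\lambda\Big(1-\frac{\lambda}{2-\kappa}\Big)\frac{\kappa\gamma}{2}\|x-\xb\|^2
\end{equation}
for all $x\in{\rm dom}\,h$ and $\lambda\in[0,1]$. It is called $\kappa$-quasar-convex when $\gamma=0$, and (strongly) star-convex when $\kappa=1$.
\end{definition}

We require \eqref{quasar} for a single minimizer $\xb$, and ${\rm dom}\,h$ need not be convex. We write $G(x):=h(x)-h(\xb)$. Bounding the left side of \eqref{quasar} below by $h(\xb)$ and letting $\lambda\uparrow1$ gives the known growth condition
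\begin{equation}\label{growth}
 G(x)\geq\frac{\kappa\gamma}{2(2-\kappa)}\|x-\xb\|^2\geq\frac{\kappa\gamma}{4}\|x-\xb\|^2 .
\end{equation}

Fix $q>1$, and put $q':=q/(q-1)$, $\nu:=\min\{1,q-1\}$ and
\[
 \ell(w):=\frac1q\|w\|^q,\qquad \ell^*(v):=\frac1{q'}\|v\|^{q'}.
\]
The case $q=2$ suffices for problem \eqref{main:p}. The letter $C$ denotes positive constants that depend only on $q$, as do the constants hidden in $\cO(\cdot)$. For $s,t>0$, $\theta\in[0,1]$ and $B\geq\max\{\|w\|,\|\zeta\|\}$, we have
\begin{align}
 \langle v,w\rangle&\leq\ell^*(v)+\ell(w),\quad\text{with equality if }v=\nabla\ell(w),\label{young}\\
 (s+t)^{1-q}\ell(p+p')&\leq s^{1-q}\ell(p)+t^{1-q}\ell(p'),\label{subadd}\\
 \ell(w+\theta\zeta)&\leq\ell(w)+\theta\langle\nabla\ell(w),\zeta\rangle+CB^q\theta^{1+\nu}.\label{taylor}
\end{align}
These follow from Young's inequality, the convexity of $\ell$, and the $\nu$-H\"older continuity of $\nabla\ell$ on bounded sets, together with homogeneity. Since $4q\leq4^q$, we also have
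\begin{equation}\label{four}
 \ell(p)\leq4\ \Longrightarrow\ \|p\|\leq4 .
\end{equation}

\section{Global Proximal Steps}\label{sec:03}

\subsection{Properties and Examples}

Our algorithms use only one property of the step \eqref{pg}.

\begin{definition}\label{def:global}
A global proximal oracle for $h$, of order $q>1$ and with constant $L>0$, receives $z\in\R^n$ and $M\geq L$. It returns a point $y\in{\rm dom}\,h$ and the value $h(y)$, where
\begin{equation}\label{oracle}
 h(y)+M\ell(y-z)\leq h(\xi)+(M+L)\,\ell(\xi-z),\quad\forall~\xi\in\R^n .
\end{equation}
\end{definition}

Our upper bounds hold for every choice of answers satisfying \eqref{oracle}. Such answers are provided by two-sided models, as considered in \cite{DIL}.

\begin{proposition}\label{prop:model}
Suppose that $h_z-\frac L2\ell(\cdot-z)\leq h\leq h_z+\frac L2\ell(\cdot-z)$. Then every global minimizer $y$ of $h_z+(M+\frac L2)\ell(\cdot-z)$ satisfies \eqref{oracle}. If $h_z$ is lsc and $h$ is proper and bounded below, such a minimizer exists.
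\end{proposition}

\begin{proof}
The minimized function lies between $h+M\ell(\cdot-z)$ and $h+(M+L)\ell(\cdot-z)$. This gives \eqref{oracle}, and it also gives coercivity when $h$ is bounded below.
\end{proof}

\begin{example}\label{ex:models}
Let $h$ be bounded below, and let $g$ be any proper lsc function.
\begin{itemize}
 \item[$(a)$] {\bf (Proximal point steps)} If $h=g$, then ${\rm Prox}_{\beta h}$ with $\beta\leq\beta''$ is an oracle with $q=2$ and $L=1/\beta''$.
 \item[$(b)$] {\bf (Proximal-gradient steps)} For \eqref{main:p}, linearize $f$ at $z$. This gives $q=2$ and $L=2L_f$, and the answer is \eqref{pg} with $\beta=1/(M+L_f)$.
 \item[$(c)$] {\bf (Prox-linear steps)} Let $h=g+\varphi\circ F$, where $\varphi$ is $L_\varphi$-Lipschitz, not necessarily convex, and $F$ has an $L_F$-Lipschitz Jacobian. Linearizing $F$ gives $q=2$ and $L=2L_\varphi L_F$.
 \item[$(d)$] {\bf (Tensor steps)} Let $h=f+g$, let $q\geq2$ be an integer, and let the derivative of $f$ of order $q-1$ be $L_f$-Lipschitz. The Taylor polynomial of $f$ gives $L=2L_f/(q-1)!$. For $q=3$ and $g=0$ this is the cubic Newton step of \cite{NP}.
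\end{itemize}
\end{example}

When $g$ is separable, the global minimization in $(b)$ reduces to problems in one variable. The next example is of this kind, and its objective is not weakly convex for any modulus.

\begin{example}
{\bf (The capped $\ell_1$-regularization)} In \eqref{main:p}, let $f$ be $\mu$-strongly convex and $g(x)=\sigma\sum_i\min\{|x_i|,c\}$, with $\sigma,c>0$. Suppose that a minimizer $\xb$ satisfies $\big||\xb_i|-c\big|\geq8\sigma/\mu$ for all $i$. Then $h$ is $(1,\mu/2)$-strongly quasar-convex, although it has concave kinks.

Indeed, $h=(f+\sigma\|\cdot\|_1)-\psi$, where $\psi(x)=\sigma\sum_i\max\{|x_i|-c,0\}$ is convex and differentiable at $\xb$. Given $\zeta\in\R^n$, put $D(s):=\psi(\xb+s\zeta)-\psi(\xb)-s\langle\nabla\psi(\xb),\zeta\rangle\geq0$ for $s\in[0,1]$. Only coordinates with $|\zeta_i|\geq8\sigma/\mu$ contribute to $D'$, each by at most $2\sigma|\zeta_i|$. Thus $D'\leq\frac\mu4\|\zeta\|^2$ almost everywhere, and
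\[
 D(s)\geq sD(s)\geq sD(1)-s(1-s)\frac\mu4\|\zeta\|^2 .
\]
Subtracting this from the strong convexity inequality for $f+\sigma\|\cdot\|_1$ gives \eqref{quasar} with $\lambda=1-s$.
\end{example}

It is convenient to fix the units. Put $L_q:=(1-2^{1-q})/2$. Given $x^0\in\R^n$ and $R>0$, the {\it normalization} of $h$ is
\begin{equation}\label{normal}
 x\longmapsto\frac{L_q}{LR^q}\,h(x^0+Rx).
\end{equation}
It has the same $\kappa$, and an oracle for $h$ gives an oracle for \eqref{normal} with constant $L_q$. For $q=2$, the modulus $\gamma$ becomes $\gamma/(4L)$.

\subsection{On Halving the Step}

In this subsection, $h$ satisfies \eqref{quasar} with $\gamma\geq0$ and has a global proximal oracle with constant $L_q$. For $t\in\,]0,1]$ put $M_t:=t^{1-q}-\frac12$. Then $M_t\geq\frac12\geq L_q$, and direct substitution shows that
\begin{equation}\label{Mt}
 M_{t/2}=2^{q-1}(M_t+L_q),\qquad \tfrac12t^{1-q}\leq M_t\leq M_t+L_q\leq t^{1-q}.
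\end{equation}

Fix a drift $d\in\R^n$ and a number $\eta>0$. For $x\in{\rm dom}\,h$, the {\it trial at $(x,t)$} calls the oracle with $z=x-td$ and $M=M_t$, receives a point $y$, and computes
\[
 V:=h(y)+M_t\,\ell(y-x+td)+t\eta .
\]
The trial {\it succeeds} if $V\leq h(x)$. By \eqref{oracle},
\begin{equation}\label{VE}
 V\leq E(x,t):=\inf_\xi\big\{h(\xi)+(M_t+L_q)\,\ell(\xi-x+td)\big\}+t\eta .
\end{equation}
We say that $(x,t)$ is {\it blocked} if $E(x,t)\geq h(x)$. In particular, if a trial fails, then its pair is blocked.

The next lemma adapts the semigroup property of the Hopf--Lax formula \cite[Section 3.3]{Ev}. The identity in \eqref{Mt} absorbs the error of the oracle exactly.

\begin{lemma}\label{lem:half}
Suppose that $(x,t)$ is blocked and that the trial at $(x,t/2)$ succeeds with the point $y$. Then $(y,t/2)$ is blocked.
\end{lemma}

\begin{proof}
Let $\xi\in\R^n$, $p:=y-x+\frac t2d$ and $p':=\xi-y+\frac t2d$. By \eqref{subadd}, $\ell(p+p')\leq2^{q-1}(\ell(p)+\ell(p'))$. The two hypotheses and \eqref{Mt} therefore give
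\begin{align*}
 h(y)+M_{t/2}\ell(p)+\tfrac t2\eta\leq h(x)
 &\leq h(\xi)+(M_t+L_q)\ell(p+p')+t\eta\\
 &\leq h(\xi)+M_{t/2}\big(\ell(p)+\ell(p')\big)+t\eta .
\end{align*}
Hence $h(y)\leq h(\xi)+M_{t/2}\ell(p')+\frac t2\eta$ for all $\xi$, so $h(y)\leq E(y,t/2)$.
\end{proof}

The following procedure tries to decrease $h$ while moving $x$ toward a second point $u$. If it fails, it produces a vector $v$ that will be used to move $u$ toward $\xb$. The constant $C_0$ is fixed in Proposition \ref{prop:key}.

\begin{algorithm}[H]
\caption{Descent or Cut, ${\rm DC}(x,u,\alpha,\eta,W)$}\label{alg:dc}
\begin{description}
 \item[Step 0.] Set $d=\alpha(x-u)$, $I=\lceil C_0\log(2W^q/\eta)\rceil$ and $J=\lceil2I/(q-1)\rceil$.
 \item[Step 1.] Run the trial at $(x,1)$. If it succeeds, return its point as $x^+$ and STOP ({\it descent step}).
 \item[Step 2.] Set $\xh=x$ and $t=1$. Repeat $J$ times: replace $t$ by $t/2$, run the trial at $(\xh,t)$, and, if it succeeds, replace $\xh$ by its point.
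 \item[Step 3.] Set $a=0$ and $b=t$. Repeat $I$ times: put $s=(a+b)/2$ and run the trial at $(\xh,s)$; if $V\leq h(\xh)+\eta(t-s)$, set $a=s$ and store the point of this trial as $y$; otherwise set $b=s$.
 \item[Step 4.] Set $w=d+(y-\xh)/a$ and $v=-\nabla\ell(w)$. Choose $x^+\in\{\xh,y\}$ with the smaller value of $h$, and return $(x^+,y,v)$ ({\it cut step}).
\end{description}
\end{algorithm}

\begin{proposition}\label{prop:key}
There is $C_0$, depending only on $q$, with the following property. Let $\alpha\in\,]0,\frac14]$, $\eta\in\,]0,1]$, $G(x)\leq1$ and $W\geq\max\{1,\|x-u\|,\|x-\xb\|\}$. Then Algorithm \ref{alg:dc} is well defined, and the following assertions hold:
\begin{itemize}
 \item[$(a)$] A descent step uses one oracle call and gives $h(x^+)\leq h(x)-\eta$.
 \item[$(b)$] A cut step uses $\cO(\log(2W^q/\eta))$ calls and gives $h(x^+)\leq h(x)$ and
 \begin{equation}\label{cut}
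  \kappa G(x^+)+\frac{\kappa\gamma}{4}\|y-\xb\|^2+\frac{\ell^*(v)}{2\alpha}
  \leq\langle v,u-\xb\rangle+\frac{4\eta}{\alpha}+2\big(h(x)-h(x^+)\big).
 \end{equation}
 \item[$(c)$] In both cases, $x^+$ is within distance $8$ of the segment $[x,u]$.
\end{itemize}
\end{proposition}

\begin{proof}
In a descent step, $\frac12\ell(x^+-x+d)+\eta\leq h(x)-h(x^+)\leq1$. This proves $(a)$. Since $x-d\in[x,u]$, it also proves $(c)$ in this case, by \eqref{four}. Now suppose that the trial in Step 1 fails. The number of calls is $1+J+I$. Below, the constants $C$ do not depend on $C_0$.

\smallskip
\noindent $(i)$ {\it The outcome of Step 2.} The pair $(x,1)$ is blocked. Each repetition keeps $(\xh,t)$ blocked, by \eqref{VE} if the trial fails and by Lemma \ref{lem:half} if it succeeds. At the end, $t=2^{-J}$.

A successful trial of size $t_j$ moves $\xh$ by $-t_jd+p_j$, for some $p_j$, and decreases $h$ by at least $\frac12t_j^{1-q}\ell(p_j)$. Let $s_0:=\sum t_j\leq1-t$ and $p:=\sum p_j$, where the sums run over the successful trials. By \eqref{subadd} and $s_0\leq1$,
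\begin{equation}\label{xhat}
 \xh=x-s_0d+p,\qquad\ell(p)\leq2\big(h(x)-h(\xh)\big)\leq2 .
\end{equation}
This also holds, with $p=0$, if no trial succeeds. In particular, $h(x^+)\leq h(\xh)\leq h(x)$.

\smallskip
\noindent $(ii)$ {\it The outcome of Step 3.} The inequality $E(\xh,b)\geq h(\xh)+\eta(t-b)$ holds initially because $(\xh,t)$ is blocked, and it is preserved by \eqref{VE}. With \eqref{Mt}, it gives
\begin{equation}\label{high}
 h(\xh)+\eta t\leq h(\xi)+b\,\ell\Big(d+\frac{\xi-\xh}{b}\Big)+2b\eta,\quad\forall~\xi\in\R^n .
\end{equation}
Taking $\xi=\xh$, we get $\eta t\leq b(\ell(d)+2\eta)\leq3bW^q$. At the end $b-a=2^{-I}t$, so $\theta:=1-a/b$ satisfies
\[
 2^{-I}\leq\theta\leq\frac{3W^q}{\eta}\,2^{-I}\leq X^{2-C_0},\qquad X:=\frac{2W^q}{\eta}\geq2 .
\]
Therefore, by choosing $C_0$ large, we can make both
\begin{equation}\label{small}
 \theta\qquad\text{and}\qquad W^q\theta^\nu/\eta
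\end{equation}
smaller than any prescribed positive constant depending on $q$. In particular $\theta<1$. Thus $a>0$, and $y$ is the point of the trial at $(\xh,a)$. Since $y-\xh+ad=aw$, the test in Step 3 gives
\begin{equation}\label{low}
 h(y)+M_a\ell(aw)+2a\eta\leq h(\xh)+\eta t .
\end{equation}
Moreover, $a^{q-1}\leq2^{-J(q-1)}\leq2^{-2I}\leq\theta^2$, so that
\begin{equation}\label{Ma}
 M_a\ell(aw)=a\big(1-\tfrac12a^{q-1}\big)\ell(w)\geq a(1-\theta^2)\ell(w).
\end{equation}
From \eqref{low}, $M_a\geq\frac12$ and $G(\xh)\leq1$, we obtain $\ell(aw)\leq4$. By \eqref{xhat} and \eqref{four},
\begin{equation}\label{ypos}
 y=x-(s_0+a)d+p+aw,\qquad s_0+a\leq1,\quad\|p\|\leq4,\quad\|aw\|\leq4 .
\end{equation}
Relations \eqref{xhat} and \eqref{ypos} prove $(c)$. They also give $\|y-\xb\|\leq10W$.

\smallskip
\noindent $(iii)$ {\it The direction of the drift.} Take $\xi=y$ in \eqref{high}, combine with \eqref{low} and \eqref{Ma}, and divide by $b$. Since $d+(y-\xh)/b=w+\theta(d-w)$, we obtain
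\begin{equation}\label{bracket}
 \ell\big(w+\theta(d-w)\big)\geq(1-\theta-\theta^2)\,\ell(w)-2\theta\eta .
\end{equation}
We claim that $\|w\|\leq CW$. This is clear if $\|d\|>\frac{q-1}{2q}\|w\|$. Otherwise, the left side of \eqref{bracket} is at most
\[
 \Big(1-\frac{q+1}{2q}\theta\Big)^q\ell(w)\leq e^{-(q+1)\theta/2}\,\ell(w)\leq\Big(1-\frac{q+1}{2}\theta+q^2\theta^2\Big)\ell(w).
\]
Then $\big(\frac{q-1}{2}-(q^2+1)\theta\big)\ell(w)\leq2\eta$. For small $\theta$ this gives $\ell(w)\leq8/(q-1)$, which proves the claim.

Now apply \eqref{taylor} to \eqref{bracket} and divide by $\theta$:
\[
 \langle\nabla\ell(w),w-d\rangle-\ell(w)\leq2\eta+CW^q\theta^\nu .
\]
By the equality case of \eqref{young} and the smallness of \eqref{small},
\begin{equation}\label{drift}
 \langle v,d\rangle+\ell^*(v)\leq3\eta .
\end{equation}

\smallskip
\noindent $(iv)$ {\it The direction of the minimizer.} Use \eqref{oracle} for the trial at $(\xh,a)$, with $\xi=y+a\theta(\xb-y)$. By \eqref{Mt} and \eqref{Ma},
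\[
 h(y)+a(1-\theta^2)\ell(w)\leq h(\xi)+a\,\ell\big(w+\theta(\xb-y)\big).
\]
Bound $h(\xi)$ by \eqref{quasar} with $\lambda=a\theta\leq\frac12$, and bound the last term by \eqref{taylor}. After division by $a\theta$, the smallness of \eqref{small} gives
\begin{equation}\label{radial}
 \kappa G(y)+\frac{\kappa\gamma}{4}\|y-\xb\|^2\leq\langle v,y-\xb\rangle+CW^q\theta^\nu\leq\langle v,y-\xb\rangle+\eta .
\end{equation}

\smallskip
\noindent $(v)$ {\it Conclusion.} By \eqref{ypos}, $y-u=Ad+p+aw$ with $A\in[\frac1\alpha-1,\frac1\alpha]$. Using \eqref{drift}, \eqref{young} and $\langle v,w\rangle\leq0$, and then \eqref{xhat} and $A-1\geq\frac1{2\alpha}$, we get
\begin{align*}
 \langle v,y-u\rangle&\leq A\big(3\eta-\ell^*(v)\big)+\ell^*(v)+\ell(p)\\
 &\leq\frac{3\eta}{\alpha}-\frac{\ell^*(v)}{2\alpha}+2\big(h(x)-h(\xh)\big).
\end{align*}
Adding this to \eqref{radial} and using $h(x^+)\leq\min\{h(\xh),h(y)\}$, we obtain \eqref{cut}.
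\end{proof}

\section{The Accelerated Algorithms}\label{sec:04}

Our algorithms keep a point $x$ whose value decreases and a point $u$ that approaches $\xb$. Balancing these two kinds of progress is the idea of linear coupling \cite{AO}, and moving toward a half-space obtained from a proximal step is as in \cite{SS}. Here the parameter $\alpha$ also accounts for the different costs of descent steps and cut steps.

The first algorithm is stated for a normalized function with $\|\xb\|\leq1$, and for a tolerance $\delta\in\,]0,\frac12]$. We put
\[
 \Lambda:=\log\frac{2}{\kappa\delta},\qquad T(\Delta):=\Lambda^{\frac{q}{3q-2}}\,(\kappa^q\Delta)^{-\frac{2}{3q-2}} .
\]

\begin{algorithm}[H]
\caption{Accelerated Method for Quasar-Convex Functions}\label{alg:main}
\begin{description}
 \item[Step 0.] Let $x$ be the answer of the oracle for $z=0$ and $M=\frac12$. Set $\Delta=1$.
 \item[Step 1.] Start a stage by setting $u=0$ and
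 \begin{gather*}
  \alpha=\frac{1}{4\max\{1,\kappa T(\Delta)\}},\qquad\eta=\frac{\alpha\kappa\Delta}{16},\\
  \rho=\Big(\frac{\kappa\Delta}{8(2\alpha)^{q-1}}\Big)^{1/q},\qquad
  m=\Big\lfloor\frac1{\rho^{2}}+\frac{16}{\kappa}\Big\rfloor+1 .
 \end{gather*}
 \item[Step 2.] Repeat the following until $m$ cut steps have occurred in this stage. Run ${\rm DC}(x,u,\alpha,\eta,1+\|x\|)$. If it is a cut step with $v\neq0$ and $h(x)-h(x^+)\leq\kappa\Delta/16$, replace $u$ by $P_{\mathbb B}(u-\rho v/\|v\|)$. In every case, replace $x$ by $x^+$.
 \item[Step 3.] Replace $\Delta$ by $\Delta/2$. If $\Delta\leq\delta$, return $x$ and STOP. Otherwise, go to Step 1.
\end{description}
\end{algorithm}

The second algorithm is for $q=2$ and $\gamma>0$. It starts in the original units, from a point $x^0$ with $\|x^0-\xb\|\leq R$. Its parameters are
\begin{gather*}
 K:=\max\Big\{1,\frac L\gamma\Big\},\qquad\mu:=\frac1{4K},\qquad\Lambda_1:=\log\frac{4K}{\kappa},\\
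 \alpha:=\max\Big\{\mu,\frac12\sqrt{\frac{\mu}{\Lambda_1}}\Big\},\qquad
 \eta:=\frac{\alpha\kappa\mu}{128},\qquad\vartheta:=\frac{\kappa\mu}{4\alpha}.
\end{gather*}

\begin{algorithm}[H]
\caption{Accelerated Method for Strongly Quasar-Convex Functions}\label{alg:strong}
\begin{description}
 \item[Step 0.] Let $x$ be the answer of the oracle for $z=x^0$ and $M=L$. Set $u=x^0$ and $r=R/\sqrt\mu$.
 \item[Step 1.] Start a stage by passing to the normalization \eqref{normal}, with $r$ in place of $R$.
 \item[Step 2.] Repeat the following until $\lceil5/\vartheta\rceil$ cut steps have occurred in this stage. Run ${\rm DC}(x,u,\alpha,\eta,4/\sqrt\kappa)$. If it is a cut step, replace $u$ by
 \[
  u^+=\frac{1}{1+\vartheta}\Big(u-\frac{v}{2\alpha}+\vartheta y\Big).
 \]
 In every case, replace $x$ by $x^+$.
 \item[Step 3.] Return to the original units, replace $r$ by $r/2$, and go to Step 1.
\end{description}
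\end{algorithm}

\subsection{Convergence Analysis}

\begin{theorem}\label{thm:conv}
Let $h$ be $\kappa$-quasar-convex with respect to $\xb$, where $\|\xb\|\leq1$, and let it have a global proximal oracle with constant $L_q$. Then each stage of Algorithm \ref{alg:main} begins with $G(x)\leq\Delta$, contains at most $16/(\alpha\kappa)$ descent steps, and ends with $G(x)\leq\Delta/2$. In particular, the output satisfies $G(x)\leq\delta$.
\end{theorem}

\begin{proof}
By \eqref{oracle} with $\xi=\xb$, the point of Step 0 satisfies
\begin{equation}\label{start}
 G(x)+\tfrac12\ell(x)\leq\tfrac1q,\qquad\text{hence}\qquad G(x)\leq1,\quad\|x\|\leq2 .
\end{equation}
Suppose that a stage begins with $G(x)\leq\Delta$. Since $\|u\|\leq1$ and $h(x)$ never increases, Proposition \ref{prop:key} applies throughout. There are at most $\Delta/\eta=16/(\alpha\kappa)$ descent steps, so the stage terminates.

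Assume that it ends with $G(x)>\Delta/2$. At most $16/\kappa$ cut steps decrease $h$ by more than $\kappa\Delta/16$, so more than $\rho^{-2}$ cut steps do not. For each of the latter, \eqref{cut} gives
\[
 \langle v,u-\xb\rangle\geq\frac{\kappa\Delta}{2}-\frac{\kappa\Delta}{4}-\frac{\kappa\Delta}{8}+\frac{\ell^*(v)}{2\alpha}
 =\frac{(2\alpha\rho)^q+\ell^*(v)}{2\alpha}.
\]
Thus $v\neq0$, and $\langle v,u-\xb\rangle\geq\rho\|v\|$ by Young's inequality. Since $P_{\mathbb B}$ is nonexpansive and fixes $\xb$, the update decreases $\|u-\xb\|^2$ by at least $\rho^2$. This cannot happen more than $\rho^{-2}$ times, because initially $\|u-\xb\|^2\leq1$. The contradiction completes the induction.
\end{proof}

Under strong quasar-convexity, both points converge linearly.

\begin{theorem}\label{thm:strong}
Let $h$ be $(\kappa,\gamma)$-strongly quasar-convex with $\gamma>0$, and let it have a global proximal oracle of order $2$ with constant $L$. Then each stage of Algorithm \ref{alg:strong} contains at most $128/(\alpha\kappa)$ descent steps, and after $j$ stages
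\begin{equation}\label{linear}
 G(x)\leq4^{1-j}LR^2,\qquad\|u-\xb\|\leq2^{-j}R/\sqrt\mu .
\end{equation}
\end{theorem}

\begin{proof}
For $j=0$, relation \eqref{oracle} gives $G(x)\leq LR^2$, and \eqref{linear} follows. Assume \eqref{linear} at the start of a stage. After normalization, $h$ is $(\kappa,\mu)$-strongly quasar-convex, $G(x)\leq\mu$ and $\|u-\xb\|\leq1$. We must show that the stage ends with $G(x)\leq\mu/4$ and $\|u-\xb\|\leq\frac12$.

Note that $\mu\leq\alpha\leq\frac14$, $\vartheta\leq\kappa/4$ and $4\eta/\alpha^2=\vartheta/8$. Put
\[
 \Phi:=\|u-\xb\|^2+\frac2\alpha G(x),
\]
so that initially $\Phi\leq3$. As long as $\Phi\leq3$ and $G(x)\leq\mu$, relation \eqref{growth} gives $\|x-\xb\|\leq2/\sqrt\kappa$ and $\|x-u\|\leq4/\sqrt\kappa$. Hence Proposition \ref{prop:key} applies.

A descent step decreases $\Phi$. In a cut step, the convexity of $\|\cdot\|^2$ and \eqref{cut} give
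\begin{align*}
 (1+\vartheta)\|u^+-\xb\|^2
 &\leq\|u-\xb\|^2-\frac1\alpha\Big(\langle v,u-\xb\rangle-\frac{\|v\|^2}{4\alpha}\Big)+\vartheta\|y-\xb\|^2\\
 &\leq\Phi-\frac{2+\kappa}{\alpha}G(x^+)+\frac\vartheta8 .
\end{align*}
Since $\frac{2+\kappa}{\alpha}\geq\frac{2(1+\vartheta)}{\alpha}+\frac{2\vartheta}{\mu}$, the new value $\Phi^+$ satisfies
\begin{equation}\label{lyap}
 (1+\vartheta)\Phi^+\leq\Phi+\vartheta\Big(\frac18-\frac{2}{\mu}G(x^+)\Big).
\end{equation}
In particular, the bounds $\Phi\leq3$ and $G(x)\leq\mu$ persist. There are at most $\mu/\eta=128/(\alpha\kappa)$ descent steps.

Let $\Phi_{\rm f}$ and $G_{\rm f}$ be the final values, and put $\pi:=(1+\vartheta)^{-\lceil5/\vartheta\rceil}\leq\frac1{32}$. We iterate \eqref{lyap}, using $G(x^+)\geq G_{\rm f}$, and obtain
\[
 \Phi_{\rm f}+(1-\pi)\frac{2G_{\rm f}}{\mu}\leq3\pi+\frac18<\frac14 .
\]
Both required bounds follow.
\end{proof}

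\subsection{Complexity Analysis}

We now state our main result, in the original units.

\begin{theorem}\label{thm:comp}
Let $h$ be $(\kappa,\gamma)$-strongly quasar-convex with respect to $\xb$, with $\gamma\geq0$, and let it have a global proximal oracle of order $q>1$ with constant $L$. Let $\|x^0-\xb\|\leq R$ and $Q:=LR^q/\varepsilon\geq1$. Then the following assertions hold:
\begin{itemize}
 \item[$(a)$] Algorithm \ref{alg:main}, applied to \eqref{normal} with $\delta=L_q/Q$, yields a point with $h(x)-h(\xb)\leq\varepsilon$ after
 \begin{equation}\label{bound:a}
  \cO\bigg(\Big(\frac{Q}{\kappa^q}\Big)^{\frac{2}{3q-2}}\Big(\log\frac{2Q}{\kappa}\Big)^{\frac{q}{3q-2}}+\frac{\log(2Q)}{\kappa}\,\log\frac{2Q}{\kappa}\bigg)
 \end{equation}
 oracle calls.
 \item[$(b)$] If $q=2$ and $\gamma>0$, then Algorithm \ref{alg:strong} yields such a point after
 \begin{equation}\label{bound:b}
  \cO\bigg(\frac1\kappa\Big(\sqrt{K\log\frac{4K}{\kappa}}+\log\frac{4K}{\kappa}\Big)\log(2Q)\bigg)
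 \end{equation}
 oracle calls, where $K=\max\{1,L/\gamma\}$.
\end{itemize}
\end{theorem}

\begin{proof}
$(a)$ The accuracy follows from Theorem \ref{thm:conv}. Consider a stage and write $T=T(\Delta)$. It contains at most $64(T+1/\kappa)$ descent steps. Since $2\alpha\leq1/(\kappa T)$ and $T^{(3q-2)/q}=\Lambda\kappa^{-2}\Delta^{-2/q}$, we have
\[
 \rho^{-2}\leq64\,(\kappa\Delta)^{-2/q}(\kappa T)^{-2(q-1)/q}=64\,T/\Lambda .
\]
Thus the stage contains at most $64T/\Lambda+17/\kappa$ cut steps. There are $\lceil\log(1/\delta)\rceil$ stages, all with $\Delta>\delta$, and the geometric sum of the numbers $T(\Delta)$ is at most $CT(\delta)$.

It remains to bound the cost of a cut step. By the estimates above, Algorithm \ref{alg:dc} is run at most $2^{C\Lambda}$ times, and always with $1/\eta\leq2^{C\Lambda}$. Proposition \ref{prop:key}$(c)$ gives $\|x^+\|\leq\max\{1,\|x\|\}+8$. Together with \eqref{start}, this shows that $W\leq2^{C\Lambda}$ in every run. Hence a cut step costs $\cO(\Lambda)$ calls, and the total is
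\[
 \cO\big(T(\delta)+\kappa^{-1}\Lambda\log(2/\delta)\big),
\]
which is \eqref{bound:a}.

$(b)$ By Theorem \ref{thm:strong}, $\cO(\log(2Q))$ stages suffice. Each contains at most $256\kappa^{-1}\sqrt{\Lambda_1/\mu}$ descent steps. Its number of cut steps is
\[
 \lceil5/\vartheta\rceil\leq\frac{21\alpha}{\kappa\mu}\leq\frac{21}{\kappa}\Big(1+\frac{1}{\sqrt{\mu\Lambda_1}}\Big).
\]
Since $W^2=16/\kappa$ and $\eta\geq\kappa\mu^2/128$, a cut step costs $\cO(\Lambda_1)$ calls. This gives \eqref{bound:b}.
\end{proof}

In particular, we obtain the announced result for splitting.

\begin{corollary}\label{coro:split}
Let $f$ have an $L_f$-Lipschitz gradient, let $g$ be proper and lsc, and let $h=f+g$ be $\kappa$-quasar-convex with respect to $\xb$. Let $\|x^0-\xb\|\leq R$ and $Q:=L_fR^2/\varepsilon\geq1$. Then a point with $h(x)-h(\xb)\leq\varepsilon$ can be computed deterministically with
\[
 \cO\Big(\frac{\sqrt Q}{\kappa}\log\frac{2Q}{\kappa}\Big)
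\]
steps \eqref{pg} and evaluations of $h$. If $Q\geq1/\kappa$, then $\cO(\kappa^{-1}\sqrt{Q\log(2Q)})$ suffice. If $h$ is $(\kappa,\gamma)$-strongly quasar-convex with $\gamma>0$, then \eqref{bound:b} holds with $K=\max\{1,2L_f/\gamma\}$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:comp} to Example \ref{ex:models}$(b)$. Use $\log(2Q)^{3/2}=\cO(\sqrt Q)$ and, if $Q\geq1/\kappa$, also $\log(2Q/\kappa)\leq2\log(2Q)$.
\end{proof}

Taking $\kappa=1$ in \eqref{bound:a}, we get:

\begin{corollary}\label{coro:star}
Let $h$ be star-convex. Then accuracy $\varepsilon$ is reached with $\widetilde\cO(\varepsilon^{-1/2})$ steps in each of the cases $(a)$, $(b)$ and $(c)$ of Example \ref{ex:models}, and with $\widetilde\cO(\varepsilon^{-2/(3q-2)})$ steps in case $(d)$. In particular, $\widetilde\cO(\varepsilon^{-2/7})$ composite cubic Newton steps suffice.
\end{corollary}

\begin{remark}
\begin{itemize}
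 \item[$(i)$] With exact steps of size $1/L$, the bounds of \cite[Propositions 24 and 26]{BLL} are $\cO(Q/\kappa)$ and $\widetilde\cO(K/\kappa)$. Theorem \ref{thm:comp} replaces $Q$ and $K$ by their square roots, up to logarithms, and it does not need the proximity operator of $h$.
 \item[$(ii)$] For $g=0$, and for the indicator function of a convex set, Corollary \ref{coro:split} recovers the rates of \cite{HSS} and \cite{MR}, respectively.
 \item[$(iii)$] For exact proximal steps of order $q$, the complexities in \cite{ABKLY} are $\cO(\varepsilon^{-1/(q-1)})$ if $q\leq2$ and $\cO(\varepsilon^{-2/q})$ if $q\geq2$. The exponent $2/(3q-2)$ is smaller for every $q>1$. For $q=3$ it is the exponent of Monteiro and Svaiter \cite{MS} for convex functions.
\end{itemize}
\end{remark}

\section{Lower Bounds}\label{sec:05}

\subsection{Global Steps}

Two known results show that the exponents above are optimal. Both concern deterministic methods in sufficiently high dimension.

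By \cite{HSS}, for $L_fR^2/\varepsilon\geq1$, every first-order method needs $\Omega(\kappa^{-1}\sqrt{L_fR^2/\varepsilon})$ queries on some $\kappa$-quasar-convex function with an $L_f$-Lipschitz gradient and $\|x^0-\xb\|\leq R$. Taking $g=0$, we see that Corollary \ref{coro:split} is optimal in $\kappa$, $L_f$, $R$ and $\varepsilon$, up to the logarithm.

By \cite{ASS}, for an integer $q\geq2$, every method using derivatives up to order $q-1$ needs $\Omega((L_fR^q/\varepsilon)^{2/(3q-2)})$ queries on some convex function whose derivative of order $q-1$ is $L_f$-Lipschitz. For $g=0$, two such queries implement the oracle of Example \ref{ex:models}$(d)$. Hence the exponent of $Q$ in \eqref{bound:a} is optimal for these $q$.

\subsection{Local Steps}

Lemma \ref{lem:half} compares an answer of the oracle with points that the algorithm has never visited. We now show that some comparison of this kind is necessary. The following oracle describes an ideal local solver: it works with $h$ itself, makes no error, and does at least as well as every available warm start.

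\begin{definition}\label{def:local}
A local proximal oracle with step bound $\beta''>0$ receives, at its $i$-th call, a point $z^i\in\R^n$ and a step size $\beta_i\in\,]0,\beta'']$. It returns $h(z^i)$, a point $y^i\in{\rm dom}\,h$ and $h(y^i)$. The point $y^i$ is a local minimizer of $\varphi_i:=h+\frac1{2\beta_i}\|\cdot-z^i\|^2$, and
\begin{equation}\label{warm}
 \varphi_i(y^i)\leq\varphi_i(\xi),\quad\forall~\xi\in\{z^1,\dots,z^i,y^1,\dots,y^{i-1}\}.
\end{equation}
\end{definition}

The argument of \cite[Propositions 15 and 26]{BLL} applies to this oracle. A related linear convergence result for stationary subproblem solutions appears in \cite{BLY2}.

\begin{proposition}\label{prop:ppa}
Let $h$ be $\kappa$-quasar-convex with respect to $\xb$, let $y^0=x^0$, and let $\|x^0-\xb\|\leq R$. Call a local proximal oracle with $z^i=y^{i-1}$ and $\beta_i=\beta''$. Then $G(y^N)\leq R^2/(2\kappa\beta''N)$.
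\end{proposition}

\begin{proof}
Compare $y^i$ with $y^i+\lambda(\xb-y^i)$, use \eqref{quasar}, and let $\lambda\downarrow0$. This gives
\[
 2\kappa\beta''G(y^i)\leq2\langle y^{i-1}-y^i,y^i-\xb\rangle\leq\|y^{i-1}-\xb\|^2-\|y^i-\xb\|^2 .
\]
Sum over $i$, and note that $G(y^i)$ is nonincreasing by \eqref{warm}.
\end{proof}

No deterministic method does substantially better.

\begin{theorem}\label{thm:local}
Let $\kappa\in\,]0,1]$, $R,\beta''>0$, $N\geq1$, $n\geq2N+2$ and $x^0\in\R^n$. Consider any deterministic algorithm that makes $N$ calls to a local proximal oracle with step bound $\beta''$ and then outputs a point $z^{N+1}$. There exist a continuous function $h:\R^n\to\R$, $\kappa$-quasar-convex with respect to a point $\xb$ with $\|x^0-\xb\|=R$, and valid oracle answers, such that
\begin{equation}\label{lower}
 h(z^{N+1})-h(\xb)\geq\frac{R^2}{72\,\kappa\beta''(N+1)\big(1+\kappa\ln(N+2)\big)} .
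\end{equation}
Moreover, $h$ is of class $C^\infty$ outside $\xb$, and $\nabla^2\varphi_i(y^i)$ is positive definite for every $i$.
\end{theorem}

\begin{proof}
We use a resisting oracle \cite{NY}, together with the fact that a homogeneous quasar-convex function can have an arbitrary positive profile on the sphere (see \cite{LV} and \cite[Proposition 5]{BLL}). By scaling, we assume that $x^0=0$ and $R=\beta''=1$. Let $\varepsilon$ be the right side of \eqref{lower}, and put
\[
 r:=(N+1)^{-1/2},\qquad\tau:=72\kappa^2\varepsilon^2/r^2,\qquad\psi(s):=\ln(1+1/s).
\]
The definition of $\varepsilon$ gives
\begin{equation}\label{params}
 72\kappa\varepsilon\leq r^2,\qquad\tau\leq r^2/72,\qquad\tau\leq\tau\ln(N+2)\leq\varepsilon .
\end{equation}

\smallskip
\noindent $(i)$ {\it The answers.} When $z^i$ is received, for $i\leq N+1$, choose a unit vector $e^i$ orthogonal to $z^1,\dots,z^i,e^1,\dots,e^{i-1}$. Put $u^i:=r(e^1+\dots+e^i)$. For $i\leq N$, define
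\[
 D_i:=\|z^i-u^i\|\geq r,\qquad h_i:=\varepsilon(2-ir^2)+\tau\psi(D_i^2)\in[\varepsilon,3\varepsilon].
\]
Since $\kappa\beta_ih_i/D_i^2\leq\frac1{24}$, there is $\lambda_i\in\,]0,\frac12]$ with $\lambda_i(1-\lambda_i)D_i^2=\kappa\beta_ih_i$. We answer with
\[
 y^i:=z^i+\lambda_i(u^i-z^i),\qquad h(y^i):=h_i .
\]
For $i\leq N+1$, we assign $h(z^i):=4\varepsilon$, unless $z^i$ is an earlier answer, in which case it keeps its value. These assignments are consistent. Indeed, $\langle y^i,e^i\rangle=\lambda_ir>0$, so $y^i$ differs from $z^1,\dots,z^i,y^1,\dots,y^{i-1}$.

Put $\xb:=u^{N+1}$, so that $\|\xb\|=1$, and let $v^i:=(z^i-y^i)/\beta_i$. Since $\xb-u^i$ is orthogonal to $v^i$, we have
\begin{equation}\label{vi}
 \langle v^i,y^i-\xb\rangle=\kappa h_i,\qquad\lambda_iD_i^2\leq6\kappa\varepsilon\beta_i,\qquad\|v^i\|\leq\frac{6\kappa\varepsilon}{D_i}.
\end{equation}

\smallskip
\noindent $(ii)$ {\it The function.} All the points $z^i$ and $y^i$ lie in the hyperplane orthogonal to $e^{N+1}$, which does not contain $\xb$. Therefore, distinct points among them have distinct directions from $\xb$. By a partition of unity, there is a positive $C^\infty$ function $\chi$ on the unit sphere with two properties:
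\begin{itemize}
 \item Near the direction of $y^i-\xb$, it is given by $\chi(\zeta)=h_i\big(\langle v^i,\zeta\rangle/(\kappa h_i)\big)^\kappa$. This expression is positive there by \eqref{vi}.
 \item At the direction of $z^i-\xb$, when $z^i$ is not an answer, it equals $4\varepsilon\|z^i-\xb\|^{-\kappa}$.
\end{itemize}
Define
\[
 h(x):=\|x-\xb\|^\kappa\,\chi\Big(\frac{x-\xb}{\|x-\xb\|}\Big),\qquad h(\xb):=0 .
\]
This function is continuous, smooth outside $\xb$, and takes all the assigned values. It is $\kappa$-quasar-convex because $h\geq0$ and $(1-\lambda)^\kappa\leq1-\kappa\lambda$. Also, $h(z^{N+1})\geq\varepsilon$, which is \eqref{lower}. It remains to check that the answers are valid.

\smallskip
\noindent $(iii)$ {\it Local minimality.} Near $y^i$ we have $h(x)=h_i\big(\langle v^i,x-\xb\rangle/(\kappa h_i)\big)^\kappa$. By \eqref{vi} and \eqref{params},
\[
 \nabla h(y^i)=v^i,\qquad\|\nabla^2h(y^i)\|=\frac{(1-\kappa)\|v^i\|^2}{\kappa h_i}\leq\frac{36\kappa\varepsilon}{r^2}\leq\frac12 .
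\]
Hence $\nabla\varphi_i(y^i)=0$, and $\nabla^2\varphi_i(y^i)$ is positive definite because $\beta_i\leq1$.

\smallskip
\noindent $(iv)$ {\it Comparison with earlier points.} Write $D=D_i$. By \eqref{vi},
\begin{equation}\label{value}
 \varphi_i(y^i)=h_i+\frac{\beta_i}{2}\|v^i\|^2\leq h_i+\frac{\tau r^2}{4D^2}\leq4\varepsilon .
\end{equation}
This proves \eqref{warm} for the points of value $4\varepsilon$. Now let $j<i$ and $\delta:=\|y^j-z^i\|$. Since $u^i-u^j$ is orthogonal to $y^j-u^j$,
\begin{align*}
 (D+\delta)^2\geq\|y^j-u^i\|^2&=(1-\lambda_j)^2D_j^2+(i-j)r^2\\
 &\geq D_j^2-12\kappa\varepsilon+r^2\geq D_j^2+\frac{r^2}{2}.
\end{align*}
Put $\omega:=-\psi'(D^2)=\frac{1}{D^2(1+D^2)}$. The convexity of $\psi$ gives $\psi(D_j^2)-\psi(D^2)\geq\omega(\frac{r^2}2-2D\delta-\delta^2)$. Therefore,
\[
 \varphi_i(y^j)-h_i\geq\varepsilon r^2+\tau\omega\Big(\frac{r^2}{2}-2D\delta-\delta^2\Big)+\frac{\delta^2}{2}.
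\]
By \eqref{params}, $\tau\omega\leq\tau/r^2\leq\frac14$. Since $\omega D^2\leq1$, we also have
\[
 \frac{\delta^2}{4}-2\tau\omega D\delta\geq-4\tau^2\omega^2D^2\geq-4\tau^2\omega\geq-\frac{\tau\omega r^2}{4}.
\]
Using $\varepsilon\geq\tau$ and $1+\omega\geq1/D^2$, we conclude that
\[
 \varphi_i(y^j)-h_i\geq\varepsilon r^2+\frac{\tau\omega r^2}{4}\geq\frac{\tau r^2}{4}(1+\omega)\geq\frac{\tau r^2}{4D^2}.
\]
With \eqref{value}, this gives $\varphi_i(y^i)\leq\varphi_i(y^j)$, and \eqref{warm} holds.
\end{proof}

Theorems \ref{thm:comp} and \ref{thm:local} together separate the two kinds of steps.

\begin{corollary}
Consider lsc star-convex functions, in unrestricted dimension, with $\|x^0-\xb\|\leq R$, and deterministic methods making $N\geq2$ proximal steps of size at most $\beta''$. With global steps, the error $\cO\big(R^2\log N/(\beta''N^2)\big)$ is attainable. With local steps, every method has worst-case error $\Omega\big(R^2/(\beta''N\log N)\big)$.
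\end{corollary}

\begin{remark}
\begin{itemize}
 \item[$(i)$] If $\kappa\leq1/\ln(N+2)$, then Proposition \ref{prop:ppa} and Theorem \ref{thm:local} match up to an absolute constant. In this range, PPA is an optimal deterministic method for local steps.
 \item[$(ii)$] Garber \cite{Ga} showed that weak proximal oracles do not allow acceleration in convex composite optimization. The obstruction in Theorem \ref{thm:local} is different. It has no convex counterpart, since local proximal steps of a convex function are global.
\end{itemize}
\end{remark}

\section{Conclusions}\label{sec:06}

Quasar-convexity of the objective, with respect to a single minimizer, is enough for proximal splitting to attain the optimal convex complexity up to logarithms. The nonsmooth term needs no regularity beyond lower semicontinuity, and the same is true for prox-linear and high-order steps. What is needed is global minimization of the model. With exact local solutions of the proximal subproblems, the unaccelerated rate of \cite{BLL} is essentially the best that a deterministic method can achieve.

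Our bounds count oracle calls, so they give efficient algorithms when the model can be minimized globally, as for separable regularizers. The algorithms also use $\kappa$, $L$, $R$ and, in the strong case, $\gamma$. We leave open how to adapt to unknown parameters, whether the logarithmic factors can be removed, and whether Theorem \ref{thm:local} extends to randomized methods.

\end{document}
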